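# The Implicit Regularization of Mini-Batch Adam for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what regularization Adam performs when it is run with mini-batches on a least squares problem and stopped early. The answer is ridge regression, with a diagonal penalty determined by the column norms of the data matrix, and the cause is the mini-batch noise. At every time $t$, we bound the prediction error of Adam by a multiple of the risk plus the expected penalty of ridge at $\lambda=1/t$, up to a term of order $(\log p)/n$. The multiple depends only on the mini-batch size, the signal-to-noise ratio, and the largest standardized entry of the data matrix. No assumption is made on the dimension, the spectrum, or the correlations between features. The bound holds for a continuous-time model of Adam, and for Adam itself when its step size and second-moment update rate are polynomially small. Under the matching Gaussian prior, the model attains the Bayes risk up to a constant factor and the same additive term; for power-law spectra the factor is $1.2147+o(1)$. Small batches are necessary: for any diverging batch size $m\le n$, there are problems on which the model is inconsistent at every stopping time, although it is consistent with batch size one.

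## 1 Introduction

Adaptive methods such as AdaGrad (Duchi et al., 2011) and Adam (Kingma & Ba, 2015) are now the default way to fit large models. They are run with mini-batches and are rarely run to convergence, so their statistical behavior is governed by the path they take.

For non-adaptive methods on least squares, this path is well understood. Ali et al. (2019) showed that gradient flow at time $t$ has at most $1.6862$ times the risk of ridge regression at $\lambda=1/t$. Ali et al. (2020) extended the comparison to a diffusion model of stochastic gradient descent (SGD). There, mini-batching adds a nonnegative variance term, which vanishes with the step size. They listed adaptive stochastic methods as an open direction.

There are good reasons to expect a negative answer for Adam. Its preconditioner depends on the response and changes along the path, so the estimator is nonlinear and has no spectral description. With exact gradients it behaves like sign descent, which can generalize badly on least squares (Wilson et al., 2017).

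In this paper, we show that mini-batching changes the answer. Adam divides by the root mean square of its stochastic gradients. With small batches, the noise in the response keeps this quantity bounded below, and makes it nearly constant once the signal has been roughly fitted. We prove that the earlier, nonlinear part of the path inflates the coefficients by at most a bounded factor, however ill-conditioned the problem is. Mini-batching therefore regularizes Adam, and the effect persists as the step size tends to zero.

**Summary of Contributions.** Our results are as follows.

- We bound the risk of *Adam flow*, the small step size model of Adam, in terms of weighted ridge regression at $\lambda=1/t$, for all $t>0$ (Theorem 1). We prove a corresponding bound for the discrete algorithm, with momentum and bias correction (Theorem 2). Bayes optimality up to a constant and a $(\log p)/n$ term follows (Theorem 3).
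- We show that the dependence of the bound on the batch size, and on the entries of the data matrix, cannot be removed (Theorem 4). For the memoryless flow, the worst-case loss is polynomial in the batch size, both from above and from below.
- We bound the distance from Adam flow to the ridge coefficients (Theorem 5), and give a second-order bound on its distance to the gradient flow fit (Theorem 6). For power-law spectra, the two flows have asymptotically equal Bayes risk at the time matching optimal ridge.

**Outline.** After discussing related work, we introduce Adam flow in Section 2. Section 3 contains the risk bounds and the lower bound. Section 4 compares the estimators directly, Section 5 works out an example, and Section 6 concludes. Longer proofs are in the supplement.

**Related Work.** *Early Stopping.* The comparison of gradient descent with $\ell_2$ regularization is developed in Yao et al. (2007), Raskutti et al. (2014) and Ali et al. (2019, 2020). Amari et al. (2021) treat fixed preconditioners. Vaškevičius et al. (2020), Wegel et al. (2025) and Paik et al. (2025) give risk bounds for mirror descent. These arguments rely on a fixed metric or Bregman divergence, which Adam does not have.

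*Implicit Bias of Adaptive Methods.* Most work concerns the limit of the iterates. Wilson et al. (2017) and Gunasekar et al. (2018) show that it can differ from the $\ell_2$ limit. For separable classification, Zhang et al. (2024) identify an $\ell_\infty$ bias of full-batch Adam. Its sensitivity to batching and to the schedule is studied by Baek et al. (2025) and Gronich & Vardi (2026); see Li et al. (2026) for steepest descent. We know of no earlier dimension-free comparison between the risk of multi-pass Adam and that of an explicit regularization path.

*Continuous-Time Models.* Differential equations for Adam appear in Barakat & Bianchi (2021) and Malladi et al. (2022). The observation that gradient noise can dominate Adam's denominator is not new (Balles & Hennig, 2018). The resulting diagonal preconditioner appears in Xiao et al. (2025), for one-pass sign descent on Gaussian data, and in Li et al. (2025), near a manifold of minimizers. Our contribution is to control the whole path from initialization, on a fixed design.

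## 2 Preliminaries

### 2.1 Least Squares, Adam, and Adam Flow

Write $\langle a,b\rangle_n=a^Tb/n$ on $\mathbb R^n$, with norm $\|\cdot\|_n$. Unsubscripted norms and inner products are Euclidean, and $\circ$ is the entrywise product. The letter $C$ denotes universal constants, which may change between occurrences.

Let $X\in\mathbb R^{n\times p}$ have nonzero columns $X_j$, and put $\hat\Sigma=X^TX/n$. We minimize
$$f(\beta)=\tfrac12\|y-X\beta\|_n^2 .$$
The residual is $r=y-X\beta$, and the negative gradient is $g=g(\beta)=X^Tr/n$.

At iteration $k$, a mini-batch $\mathcal I_k$ of $m$ rows is drawn uniformly with replacement, giving $\hat g_k=X_{\mathcal I_k}^T(y_{\mathcal I_k}-X_{\mathcal I_k}\beta^{(k-1)})/m$. Adam starts at $\beta^{(0)}=0$ and sets, entrywise,
$$
\bar g_k=\frac{\sum_{l=1}^k\gamma_1^{k-l}\hat g_l}{\sum_{l=1}^k\gamma_1^{k-l}},\qquad
\hat v_k=\frac{\sum_{l=1}^k\gamma_2^{k-l}\hat g_l^2}{\sum_{l=1}^k\gamma_2^{k-l}},\qquad
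\beta^{(k)}=\beta^{(k-1)}+\epsilon\,\frac{\bar g_k}{\sqrt{\hat v_k}+\nu}. \tag{1}
$$
Here $\epsilon,\nu>0$, $\gamma_1\in[0,1)$ and $\gamma_2\in(0,1)$. The second moment of the $j$th coordinate of a mini-batch gradient at $\beta$ is
$$
U_j(\beta)=\frac1m\|X_j\circ r\|_n^2+\Big(1-\frac1m\Big)\langle X_j,r\rangle_n^2 .
$$
This suggests the dynamics
$$
\dot\beta(t)=F_t(\beta):=\frac{g(\beta(t))}{\sqrt{v(t)}+\nu},\qquad v(t)=\int U(\beta(s))\,\pi_t(ds),\qquad \beta(0)=0. \tag{2}
$$
The probability measures $\pi_t$ describe the memory of the method and are weakly continuous in $t$. We allow two cases:

- $\pi_t$ is the point mass at $t$. We call this the *memoryless* case.
- $\pi_t$ has a nondecreasing density on $[0,t]$.

We call the solution $\hat\beta^{\mathrm{af}}(t)$ *Adam flow*. Iteration (1) corresponds to $t=k\epsilon$ and a density proportional to $e^{s/h}$, where $h=\epsilon/\log(1/\gamma_2)$. The density $2s/t^2$ gives the analogous model for AdaGrad.

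### 2.2 Basic Properties of Adam Flow

Since $\sqrt{U_j}$ is a seminorm of $r$, the map $F_t$ is Lipschitz in the uniform norm on bounded sets of paths, and it has linear growth. So (2) has a unique global solution. The loss is nonincreasing along it.

Call an absolutely continuous curve starting at $0$ an *$\eta$-approximate solution* on $[0,T]$ if $\|\dot\beta-F_t(\beta)\|\le\eta$ almost everywhere and $\|r(t)\|_n\le\|y\|_n+\eta$ throughout.

**Lemma 1.** *Fix $y$, $X$, $T=k\epsilon$ and $\eta\in(0,1]$. Let $N\ge2$ be an upper bound on $n$, $p$, $T$, $1/\nu$, $1/(1-\gamma_1)$, $\|y\|_n$ and $\max_{ij}|X_{ij}|$. With probability at least $1-N^C(\epsilon+1-\gamma_2)^{1/4}/\eta$, there is an $\eta$-approximate solution $\tilde\beta$ of (2), with the exponential memory above, such that $\max_{l\le k}\|\tilde\beta(l\epsilon)-\beta^{(l)}\|\le\eta$.*

**Remark 1.** By Lemma 1 and Gronwall's inequality, Adam converges in probability to the memoryless flow on bounded intervals when $\gamma_2\to1$ and $h\to0$. This route has constants exponential in $T$. We avoid them by proving our main estimate directly for approximate solutions.

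## 3 Statistical Risk Bounds

### 3.1 Measures of Risk and Notation

The matrix $X$ is fixed, and
$$y=\mu+\xi,\qquad \xi\sim N(0,\sigma^2I),\qquad\sigma>0.$$
The mean $\mu\in\mathbb R^n$ is arbitrary; in a well-specified model, $\mu=X\beta_0$. We use the in-sample risk $\mathrm{Risk}(\hat\beta)=\mathbb E\|X\hat\beta-\mu\|_n^2$.

The relevant penalty is $\|\beta\|_D^2=\beta^TD\beta$, where
$$
D=\mathrm{diag}\Big(\frac{\sigma\|X_j\|_n}{\sqrt m}+\nu\Big),\qquad
\hat\beta^{\mathrm{ridge}}(\lambda)=(\hat\Sigma+\lambda D)^{-1}X^Ty/n .
$$
For standardized columns this is ordinary ridge regression. Let $s_i$ be the eigenvalues of $D^{-1/2}\hat\Sigma D^{-1/2}$, and define
$$
B(t)=\min_\beta\Big\{\|X\beta-\mu\|_n^2+\frac{\|\beta\|_D^2}{t}\Big\},\qquad
\mathrm{df}(t)=\sum_i\frac{ts_i}{1+ts_i},
$$
$$
Q(t)=B(t)+\frac{\sigma^2}{n}\big(\mathrm{df}(t)+\log 2p\big).
$$
Splitting the ridge estimate into its signal and noise parts gives
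$$
Q(t)=\mathrm{Risk}\big(\hat\beta^{\mathrm{ridge}}(1/t)\big)+\frac1t\,\mathbb E\|\hat\beta^{\mathrm{ridge}}(1/t)\|_D^2+\frac{\sigma^2\log 2p}{n}.
$$

Our constants depend on
$$
M=\max_{i,j}\frac{|X_{ij}|}{\|X_j\|_n},\qquad A=M^2+m,\qquad S=\Big(3+\frac{\|\mu\|_n}{\sigma}\Big)^2,\qquad \kappa=\sqrt{AS}.
$$
Put $\kappa_*=M\sqrt S$ in the memoryless case, and $\kappa_*=\kappa$ otherwise. The symbol $\Lambda$ always denotes a quantity of the form
$$\Lambda=\kappa^{C\sqrt{\kappa_*}}. \tag{3}$$
It does not depend on $n$, $p$, $t$, $\nu$, or the spectrum of $\hat\Sigma$.

### 3.2 Risk Bounds

It is convenient to replace $(X,\beta,y,\mu,\xi)$ by $(XD^{-1/2},\,D^{1/2}\beta/\sigma,\,y/\sigma,\,\mu/\sigma,\,\xi/\sigma)$. The noise level becomes $1$, the penalty becomes $\|\beta\|^2$, and $B$ and $Q$ are divided by $\sigma^2$. Lemmas 2–4 use these *normalized coordinates*, while all theorems are stated in the original ones.

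Let $\omega_j=X_j/\|X_j\|_n$, which the normalization does not change. The flow becomes $\dot\beta=P(t)g$, where $P$ is diagonal with
$$
P_j=\frac{1+\nu_j}{\sqrt{\bar V_j}+\nu_j},\qquad
\bar V_j(t)=\int V_j(\beta(s))\,\pi_t(ds),\qquad
V_j=\|\omega_j\circ r\|_n^2+(m-1)\langle\omega_j,r\rangle_n^2 , \tag{4}
$$
for constants $\nu_j>0$ whose values will not matter.

The noise enters the analysis through one random variable. Let $\omega_0$ be the all-ones vector. Let $Z(t)$ be the maximum of $n^{-1/2}$ and the following quantities, over $j=0,\dots,p$:
$$
\big|\|\omega_j\circ\xi\|_n-1\big|,\qquad
|\langle\omega_j,\xi\rangle_n|,\qquad
\frac{|\langle\omega_j^2\circ\xi,\mu\rangle_n|}{\sqrt S},\qquad
\big\|(\hat\Sigma+I/t)^{-1/2}X^T(\omega_j^2\circ\xi)/n\big\| .
$$
Set $q(t)=2B(t)+2Z(t)^2$.

**Lemma 2.** *Let $t>0$. The ridge estimate $b=\hat\beta^{\mathrm{ridge}}(1/t)$ satisfies $\|Xb-\mu\|_n^2+\|b\|^2/t\le q(t)$. For $x\ge0$, with probability at least $1-e^{-x}$,*
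$$q(t)\le CM^4\big(Q(t)+x/n\big).$$
*In particular, $(\mathbb E\,q(t)^2)^{1/2}\le CM^4Q(t)$.*

The next two lemmas are deterministic. Fix a horizon $T$, and write $\lambda=1/T$, $q=q(T)$ and $b=\hat\beta^{\mathrm{ridge}}(\lambda)$. Call an absolutely continuous curve on $[0,T]$ *admissible* if
$$
\beta(0)=0,\qquad \dot\beta=Pg+z,\qquad \kappa\|z\|^2\le\frac1{nT},\qquad \|r\|_n\le\|y\|_n+1, \tag{5}
$$
where $P$ is computed from the curve by (4). Adam flow is admissible, with $z=0$. Along an admissible curve, define
$$
u=\beta-b,\qquad a=\|Xu\|_n^2,\qquad \bar a(t)=\int a\,d\pi_t,\qquad w=\langle g,Pg\rangle,\qquad R^2=\|u\|^2+Tq .
$$

We first show that the noise keeps the preconditioner bounded, and keeps it close to the identity when the fit is good.

**Lemma 3.** *Suppose $q\le(30A)^{-2}S^{-1}$, and put $\rho=10\sqrt{qS}$. Every admissible curve satisfies $\|r\|_n^2\le S$, $\int_0^Tw\le S$, and*
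$$
\kappa^{-1}I\preceq P\preceq 2I,\qquad
\frac{d}{dt}f(\beta)\le-\frac w2+\frac{\lambda q}2,\qquad
\|(P-I)g\|\le(\rho+4A\bar a)\sqrt w .
$$

These bounds directly give only $\lambda\|\beta\|^2=O(S)$. A comparison with ridge requires $\lambda\|\beta\|^2=O(q)$. The following lemma, our main technical result, supplies this.

**Lemma 4.** *There is $\Lambda_0\ge(30A)^2S$ of the form (3) such that, if $q\le1/\Lambda_0$, every admissible curve satisfies*
$$a(T)+\lambda\sup_{[0,T]}R^2\le\Lambda_0\,q .$$

**Remark 2.** The proof splits the path in two. While $a\gtrsim1/A$, the length of the path grows at most as a fixed power of the factor by which the loss has fallen, and that factor is at most $2AS$. This step is in the spirit of the analysis of greedy algorithms by DeVore & Temlyakov (1996). Afterwards, the perturbation $(P-I)g$ makes $\|u\|^2$ grow at a relative rate of order $Aw$. Its integral is bounded, because only $O(1/A)$ of the loss remains to be removed.

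We can now state the main result.

**Theorem 1.** *Fix $X$ and $\mu$. For every $t>0$,*
$$\mathrm{Risk}\big(\hat\beta^{\mathrm{af}}(t)\big)\le\Lambda\,Q(t).$$

*Proof.* Use normalized coordinates with $T=t$, and consider any admissible curve. If $q\le1/\Lambda_0$, then Lemmas 2 and 4 give
$$\|X\beta(T)-\mu\|_n^2\le2a(T)+2q\le(2\Lambda_0+2)q.$$
If $q>1/\Lambda_0$, we use $\|\xi\|_n\le1+\sqrt q$ and (5) to get
$$\|X\beta(T)-\mu\|_n\le\|r\|_n+\|\xi\|_n\le\sqrt S+2\sqrt q\le(\sqrt{S\Lambda_0}+2)\sqrt q .$$
So for every realization of the noise,
$$\|X\beta(T)-\mu\|_n^2\le\Lambda\,q(T). \tag{6}$$
Take expectations, and absorb the factor $CM^4$ from Lemma 2 into $\Lambda$. ∎

**Remark 3.** In the memoryless case, $\Lambda$ is polynomial in $m$ for fixed $M$ and $S$. If $M=O(\sqrt{\log np})$, as is typical for Gaussian features with any covariance, then $\Lambda=(np)^{o(1)}$ for fixed $m$ and $S$.

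Because (6) holds for all admissible curves, it also applies to the algorithm.

**Theorem 2.** *Let $t=k\epsilon$, $x\ge0$ and $\kappa_*=\kappa$. Let $N\ge2$ be an upper bound on $n$, $p$, $m$, $t$, $x$, $\sigma$, $1/\sigma$, $1/\nu$, $1/(1-\gamma_1)$, $\|\mu\|_n$ and $\max_{ij}|X_{ij}|$. With probability at least $1-e^{-x}-N^C(\epsilon+1-\gamma_2)^{1/4}$, the Adam iterate (1) satisfies*
$$\|X\beta^{(k)}-\mu\|_n^2\le\Lambda\big(Q(t)+\sigma^2x/n\big).$$

*Proof.* On the event in Lemma 2 we have $\|y\|_n\le N^C$, since $M^2\le n$. Condition on such a $y$ and apply Lemma 1, with $\eta$ a sufficiently large fixed power of $1/N$. Then $\tilde\beta$ is admissible after normalization, and $\|X(\tilde\beta(t)-\beta^{(k)})\|_n^2\le\sigma^2/n$. Now use (6). ∎

For a random signal, $Q$ is comparable to the best risk attainable by any estimator.

**Theorem 3.** *Let $\mu=X\beta_0$, with $\beta_0\sim N(0,\tau^2D^{-1})$ independent of $\xi$. Put $t_*=n\tau^2/\sigma^2$, and let $\mathrm{Risk}^*$ be the minimal Bayes risk. Then*
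$$\mathbb E_{\beta_0}\mathrm{Risk}\big(\hat\beta^{\mathrm{af}}(t_*)\big)\le C'\Big(\mathrm{Risk}^*+\frac{\sigma^2\log2p}{n}\Big),$$
*where $C'$ depends only on upper bounds for $m$, $M$ and $\mathbb E\|\mu\|_n^2/\sigma^2$.*

*Proof.* The posterior mean is $\hat\beta^{\mathrm{ridge}}(1/t_*)$, and $\mathrm{Risk}^*=\sigma^2\mathrm{df}(t_*)/n$. Diagonalizing gives $\mathbb EB(t)=\tau^2\mathrm{df}(t)/t$, so $\mathbb EB(t_*)=\mathrm{Risk}^*$. Since $B(t_*)$ is a nonnegative Gaussian quadratic form, $\mathbb EB(t_*)^2\le3(\mathrm{Risk}^*)^2$.

The variable $\sqrt S$ has Gaussian tails, and $\log\Lambda=O(S^{1/4}\log S)$ for fixed $m$ and $M$. Hence every moment of $\Lambda$ is bounded in terms of the stated quantities. Apply Theorem 1 and Cauchy–Schwarz. ∎

### 3.3 Small vs. Large Mini-Batches

The constant in Theorem 1 must grow polynomially with $A=M^2+m$.

**Theorem 4.** *Let $n\ge8$ be even, $1\le m\le n$, $\sigma=1$ and $\nu\le m^{-1/2}$. Let $n_0\le n/2$ be a positive integer. There are a matrix $X$ with $\|X_j\|_n=1$, $M^2=n/n_0$ and $p\le2n^2$, and a mean $\mu=X\beta_0$ with $\|\mu\|_n=1$, such that*
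$$\inf_{t>0}Q(t)\le CA^{-1/4},$$
*while with probability at least $1-2e^{-n/32}$ the memoryless flow satisfies*
$$\inf_{t\ge0}\|X\hat\beta^{\mathrm{af}}(t)-\mu\|_n^2\ge\frac1{16}.$$

**Remark 4.** Take $n_0=n/2$, so that $M=\sqrt2$. Here $D$ is a multiple of the identity, so $\inf_tQ(t)$ is the same for all batch sizes. By Theorem 1, batch size one attains risk $Cm^{-1/4}$ on the very problem where batch size $m$ fails under every stopping rule. No such separation is possible for SGD with a fixed step size, where mini-batching leaves the mean unchanged and only adds variance (Ali et al., 2020).

**Remark 5.** Taking $m=1$ and $n_0$ small shows that some restriction on $X$ is needed for Adam, although none is needed for gradient flow.

## 4 Coefficient Bounds

Lemma 4 controls the coefficients as well as the fitted values.

**Theorem 5.** *There is $\Lambda$ of the form (3) with the following property. Let $t>0$ and $x\ge0$ satisfy $\Lambda(Q(t)+\sigma^2x/n)\le\sigma^2$, and put $\Delta=\hat\beta^{\mathrm{af}}(t)-\hat\beta^{\mathrm{ridge}}(1/t)$. With probability at least $1-e^{-x}$,*
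$$\|X\Delta\|_n^2+\frac{\|\Delta\|_D^2}{t}\le\Lambda\big(Q(t)+\sigma^2x/n\big).$$

*Proof.* Take $\Lambda=CM^4\Lambda_0$. On the event in Lemma 2 we have $q(t)\le1/\Lambda_0$, so Lemma 4 applies. ∎

**Remark 6.** This also gives out-of-sample bounds. If test features have second moment matrix $\Sigma_0\preceq c(\hat\Sigma+D/t)$, then the mean squared difference between the predictions of Adam flow and ridge is at most $c$ times the right-hand side.

A finer comparison is available with gradient flow in the metric $D$. This is the solution $\hat\beta^{\mathrm{gf}}$ of $D\dot\beta=g(\beta)$, $\beta(0)=0$.

**Theorem 6.** *For $t>0$, let $H(t)=\int_0^1B(st)s^{-1/2}\,ds$. Then*
$$
\Big(\mathbb E\big\|X\hat\beta^{\mathrm{af}}(t)-X\hat\beta^{\mathrm{gf}}(t)\big\|_n^2\Big)^{1/2}\le\frac{\Lambda}{\sigma}\big(Q(t)+H(t)\big).
$$

Theorem 1 bounds the error of Adam flow at order $\sqrt Q$. The distance between the two flows is of smaller order whenever $Q/\sigma^2\to0$ and $H=o(\sigma\sqrt Q)$.

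## 5 An Example

Consider the setting of Theorem 3 as $n\to\infty$, with $m,\sigma,\tau$ fixed, $M$ bounded, and $\log p=O(\sqrt n)$. Suppose there are $n$ nonzero eigenvalues, with $s_i\asymp i^{-\theta}$ for some $\theta>1$. Trigonometric features on a regular grid, with suitably decaying scales, are an instance with $M\le\sqrt2$.

Put $\vartheta=1-1/\theta\in(0,1)$. Then $\mathrm{Risk}^*\asymp n^{-\vartheta}$ and $\mathbb EB(t)=O(\min\{1,t^{-\vartheta}\})$. Therefore
$$\mathbb E\big[Q(t_*)+H(t_*)\big]=O\big(n^{-\min\{\vartheta,1/2\}}\log n\big)=o\big(\sqrt{\mathrm{Risk}^*}\big).$$
The variable $Q+H$ is a constant plus a nonnegative Gaussian quadratic form, so its $L^4$ norm is comparable to its mean. All moments of $\Lambda$ are bounded. By Theorem 6 and Hölder's inequality, the mean squared distance between the two fits is $o(\mathrm{Risk}^*)$.

With $x_i=t_*s_i$, the Bayes risk of gradient flow at $t_*$ is
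$$\frac{\sigma^2}{n}\sum_i\big[x_ie^{-2x_i}+(1-e^{-x_i})^2\big].$$
Ali et al. (2019, proof of Theorem 3) use the scalar inequality $xe^{-2x}+(1-e^{-x})^2\le1.2147\,x/(1+x)$, valid for $x\ge0$. It gives
$$
\mathbb E_{\beta_0}\mathrm{Risk}\big(\hat\beta^{\mathrm{af}}(t_*)\big)=(1+o(1))\,\mathbb E_{\beta_0}\mathrm{Risk}\big(\hat\beta^{\mathrm{gf}}(t_*)\big)\le(1.2147+o(1))\,\mathrm{Risk}^* .
$$
The constant $\Lambda$ thus affects only lower-order terms in this example.

## 6 Discussion

With small mini-batches, early-stopped Adam obeys the standard risk bound for a weighted ridge regression, and with large ones it need not. Several questions remain open.

- The constant $\Lambda$ is large, and we do not know the correct power of $m$.
- Theorem 2 requires $\epsilon$ and $1-\gamma_2$ to be polynomially small, so it does not cover the usual default values.
- For a fixed signal, our benchmark includes the ridge penalty and can exceed the ridge risk.
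- We have treated only the squared loss.

# Supplementary Material

## S.1 Proof of Lemma 1

Put $\alpha=1-\gamma_2$. We may assume $\epsilon+\alpha\le1$. In this proof, $O(\cdot)$ hides factors of at most $N^C$.

In both (1) and (2), replace the residual by its projection onto $\{\|r\|_n\le2N\}$. All gradients are then $O(1)$, and $F_t$ is $O(1)$ and $O(1)$-Lipschitz. We remove the projection at the end.

Let $\beta(t)=\beta^{(l-1)}$ on $((l-1)\epsilon,l\epsilon]$, and define $\tilde\beta(t)=\int_0^tF_s(\beta)\,ds$. We claim that
$$\mathbb E\max_{l\le k}\|\tilde\beta(l\epsilon)-\beta^{(l)}\|=O\big((\epsilon+\alpha)^{1/4}\big). \tag{S.1}$$

Let $v(t)$ be computed from the path $\beta$, and put $v_l=v(l\epsilon)$. By the choice of $h$, $v_l$ is the average of $U(\beta^{(i-1)})$, $i\le l$, with exactly the weights used in $\hat v_l$. The largest weight is $\alpha/(1-\gamma_2^l)\le\alpha_l:=\alpha+1/l$.

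Thus $\hat v_l-v_l$ is a weighted sum of bounded martingale differences, and $\mathbb E\|\hat v_l-v_l\|=O(\alpha_l^{1/2})$. Also, $\|v(t)-v_l\|=O(\alpha_l)$ on $[(l-1)\epsilon,l\epsilon]$.

Put $G_l=\mathrm{diag}(\sqrt{v_l}+\nu)^{-1}$, which is determined before $\mathcal I_l$ is drawn. The map $v\mapsto(\sqrt v+\nu)^{-1}$ is $1/2$-Hölder with constant $\nu^{-2}$, and $\epsilon\sum_{l\le k}\alpha_l^{1/4}=O((\epsilon+\alpha)^{1/4})$. So, up to errors allowed in (S.1),
$$
\beta^{(l)}-\tilde\beta(l\epsilon)=\epsilon\sum_{i\le l}G_i(\bar g_i-\hat g_i)+\epsilon\sum_{i\le l}G_i\big(\hat g_i-g(\beta^{(i-1)})\big).
$$

The second sum is a martingale with second moment $O(\epsilon)$, so Doob's inequality controls its maximum.

For the first sum, let $g_i^\circ=(1-\gamma_1^i)\bar g_i$ and $g_0^\circ=0$. Then
$$\hat g_i-g_i^\circ=\frac{\gamma_1}{1-\gamma_1}(g_i^\circ-g_{i-1}^\circ),\qquad \sum_i\|\bar g_i-g_i^\circ\|=O(1).$$
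Hence the partial sums of $\bar g_i-\hat g_i$ are $O(1)$. Since $\|G_i-G_{i-1}\|=O(\alpha_i^{1/2})$, summation by parts bounds the first sum by $O(\epsilon+\epsilon\sum_i\alpha_i^{1/2})$. This proves (S.1).

The same bound holds for $\mathbb E\sup_t\|\tilde\beta(t)-\beta(t)\|$. It therefore holds for $\mathbb E\sup_t\|z\|$, where $z=F_t(\beta)-F_t(\tilde\beta)$ is the error of $\tilde\beta$ in (2).

The projection multiplies the residual by a positive scalar, so $F_t(\tilde\beta)$ remains a descent direction. The residual norm of $\tilde\beta$ therefore increases at rate at most $\|Xz\|_n$.

By Markov's inequality, with the stated probability, both $\sup_t\|z\|$ and the maximum in (S.1) are at most $\eta N^{-C}$, for a suitably large $C$. On this event the residual norm of $\tilde\beta$ is at most $\|y\|_n+\eta$, and those of the iterates are at most $N+2\le2N$. The projection is never active, and the lemma follows. ∎

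## S.2 Proof of Lemma 2

Write $b=b^\mu+b^\xi$, the sum of the ridge estimates for the responses $\mu$ and $\xi$. The vector $b^\mu$ attains the minimum defining $B(t)$, and
$$\|Xb^\xi\|_n^2+\|b^\xi\|^2/t=\|(\hat\Sigma+I/t)^{-1/2}X^T\xi/n\|^2\le Z(t)^2 .$$
The first claim follows from the triangle inequality.

Each of the $4(p+1)$ random variables defining $Z(t)$ is an $(M^2/\sqrt n)$-Lipschitz function of $\xi$, with second moment at most $2M^4(1+\mathrm{df}(t))/n$. For the first type, this follows from
$$\mathbb E(\|\omega_j\circ\xi\|_n-1)^2\le\mathrm{Var}\,\|\omega_j\circ\xi\|_n^2\le2M^2/n.$$
The second and third types are absolute values of centered Gaussians with variance at most $M^4/n$. For the fourth, the matrix $(\hat\Sigma+I/t)^{-1/2}X^T/n$ has operator norm at most $n^{-1/2}$ and squared Frobenius norm $\mathrm{df}(t)/n$.

Gaussian concentration and a union bound give the tail bound. Integrating it gives the moment bound. ∎

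## S.3 Proof of Lemma 3

Since $q\le1$, we have $\|\xi\|_n\le2$, $\|y\|_n\le\sqrt S-1$ and $\|r\|_n\le\sqrt S$. Thus $V_j\le AS=\kappa^2$. The number $P_j$ lies between $1$ and $\bar V_j^{-1/2}$, so $P\succeq I/\kappa$ and $\|g\|^2\le\kappa w$.

As $q\ge1/n$, condition (5) gives $\kappa\|z\|^2\le\lambda q$. Therefore
$$\frac d{dt}f(\beta)=-w-\langle g,z\rangle\le-\frac w2+\frac{\lambda q}2,\qquad \int_0^Tw\le\|y\|_n^2+q\le S .$$

Now consider a point of the curve with $\|\beta\|^2\le4TS$, and put $\delta=X\beta-\mu$. Since $\|X\beta\|_n\le2\sqrt S$, the definition of $Z$ gives
$$|\langle\omega_j^2\circ\xi,\delta\rangle_n|\le\sqrt q\,\big(\|X\beta\|_n^2+\lambda\|\beta\|^2\big)^{1/2}+\sqrt{qS}\le4\sqrt{qS}.$$
It also gives $\big|\|\omega_j\circ\xi\|_n^2-1\big|\le3\sqrt q\le\sqrt{qS}$. Expanding $r=\xi-\delta$,
$$
V_j=\|\omega_j\circ\xi\|_n^2-2\langle\omega_j^2\circ\xi,\delta\rangle_n+\Big[\|\omega_j\circ\delta\|_n^2+(m-1)\langle\omega_j,\xi-\delta\rangle_n^2\Big].
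$$
The bracket is nonnegative. It is at most $2A\|\delta\|_n^2+2Aq\le4Aa+6Aq$, because $\|\delta\|_n^2\le2a+2q$ by Lemma 2. Our assumption on $q$ implies $6Aq\le\sqrt{qS}$ and $\rho\le1/6$. Hence
$$1-\rho\le V_j\le1+\rho+4Aa .$$

Suppose $\|\beta\|^2\le4TS$ on $[0,t]$. Averaging over $\pi_s$ shows that on this interval
$$1-\rho\le\bar V_j\le1+\rho+4A\bar a, \tag{S.2}$$
and in particular $P\preceq2I$. Consequently,
$$\|\beta(t)\|\le\int_0^t\big(\sqrt{2w}+\|z\|\big)\le\sqrt{2TS}+\sqrt{Tq}<2\sqrt{TS}.$$
By continuity, the curve never leaves the ball, and (S.2) holds on all of $[0,T]$.

Finally, since $\bar V_j\ge5/6$,
$$
\frac{|P_j-1|}{\sqrt{P_j}}=\frac{\sqrt{P_j}\,|\bar V_j-1|}{(1+\nu_j)\big(1+\sqrt{\bar V_j}\big)}\le|\bar V_j-1|\le\rho+4A\bar a .
$$
This gives the bound on $\|(P-I)g\|$. ∎

## S.4 Proof of Lemma 4

The ridge equations say that $g(b)=\lambda b$. Hence $g=\lambda b-\hat\Sigma u$ and $f(\beta)-f(b)=a/2-\lambda\langle b,u\rangle$. By Lemma 2, $\|b\|^2\le Tq$, so $|\langle b,u\rangle|\le R^2/2$. Define
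$$E(t)=f(\beta(t))-f(b)+\frac q2\Big(1-\frac tT\Big).$$
These identities and Lemma 3 give
$$
\dot E\le-\frac w2,\qquad E(0)\le\frac S2,\qquad \Big|E-\frac a2\Big|\le\lambda R^2,\qquad \langle g,u\rangle\le-a+\frac{\lambda R^2}2. \tag{S.3}
$$
Let $t_1$ be the first time at which $a\le1/A+4\lambda R^2$, or $T$ if there is none.

**Step 1: a lower bound on $w$ before $t_1$.** On $[0,t_1)$, (S.3) implies
$$\frac1{4A}\le\frac a4\le E\le\frac{3a}4\le-\langle g,u\rangle. \tag{S.4}$$
Put
$$\beta^\flat(t)=\int_0^tPg,\qquad \ell(t)=2\sqrt{\kappa Tq}+\sqrt{6\kappa_*}\int_0^t\sqrt w .$$
We have $\|\beta^\flat\|\le\int_0^t\sqrt{2w}$ and $\|u-\beta^\flat\|\le\|b\|+\int_0^t\|z\|\le2\sqrt{Tq}$. In particular $R^2\le2\ell^2$. We claim that
$$|\langle g,u\rangle|\le\ell\sqrt w+3tw. \tag{S.5}$$

If $\kappa_*=\kappa$, this follows from $\|g\|\le\sqrt{\kappa w}$. In the memoryless case, the same inequality bounds $|\langle g,u-\beta^\flat\rangle|$ by $2\sqrt{\kappa Tqw}$, and it remains to treat $\langle g,\beta^\flat\rangle$.

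Put $c_j=\langle\omega_j,r\rangle_n$, so that $g_j=\|X_j\|_nc_j$. Jensen's inequality and $\|\omega_j\circ r\|_n\le\kappa_*$ give
$$mc_j^2\le V_j\le\kappa_*^2+mc_j^2 .$$
At time $t$, let $J=\{j:\sqrt m\,|c_j|>\max(\kappa_*,\nu_j)\}$.

- For $j\notin J$, we have $\sqrt{V_j}+\nu_j\le3\kappa_*(1+\nu_j)$, so $P_j\ge1/(3\kappa_*)$. These coordinates contribute at most $\sqrt{3\kappa_*w}\,\|\beta^\flat\|\le\sqrt{6\kappa_*w}\int_0^t\sqrt w$.
- For $j\in J$, we have $\sqrt{V_j}+\nu_j\le3\sqrt m\,|c_j|$, so $|P_jg_j|\ge(1+\nu_j)\|X_j\|_n/(3\sqrt m)$. At all times, $|P_jg_j|\le(1+\nu_j)\|X_j\|_n/\sqrt m$. Hence $|\beta_j^\flat|\le3t|P_jg_j|$ at time $t$, and these coordinates contribute at most $3tw$.

This proves (S.5).

Now set $Y^2=\ell^2+tE$. By (S.4) and (S.5), $E\le\ell\sqrt w+3tw$. If $3tw\le E/2$, then $E^2\le4w\ell^2$. Otherwise $E^2\le6twE$. In both cases,
$$E^2\le6wY^2\qquad\text{on }[0,t_1). \tag{S.6}$$

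**Step 2: growth before $t_1$.** Using $\dot E\le-w/2$, and (S.6) twice,
$$
\frac d{dt}Y^2\le2\ell\sqrt{6\kappa_*w}+E\le3\sqrt{6\kappa_*w}\;Y\le18\sqrt{\kappa_*}\,\frac wE\,Y^2\le-36\sqrt{\kappa_*}\,\frac{\dot E}E\,Y^2 .
$$
Since $E(0)/E(t)\le2AS$, integration yields
$$Y^2\le Y_*^2:=4\kappa Tq\,(2AS)^{36\sqrt{\kappa_*}} .$$
Combining this with (S.4), (S.6) and $\int w\le S$,
$$
\sup_{[0,t_1]}R^2\le2Y_*^2,\qquad \int_0^{t_1}a^2\le96SY_*^2,\qquad \int_0^{t_1}a\le96ASY_*^2. \tag{S.7}
$$
These bounds also hold if $t_1=0$, because $R(0)^2\le2Tq$.

**Step 3: growth after $t_1$.** Suppose $t_1<T$. For $\Lambda_0$ large enough, $q\le1/\Lambda_0$ implies $\lambda R(t_1)^2<1/A$. Let $[t_1,t_2]\subseteq[t_1,T]$ be the maximal interval on which $\lambda R^2\le1/A$.

We have $a(t_1)\le5/A$. By (S.3), $-1/A\le E\le7/(2A)$ on $[t_1,t_2]$, and therefore
$$a\le\frac9A\ \text{ on }[t_1,t_2],\qquad \int_{t_1}^{t_2}w\le\frac9A. \tag{S.8}$$

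Note that $2|\langle u,z\rangle|\le2\|u\|\sqrt{\lambda q}\le\lambda R^2$. By (S.3), Lemma 3 and Young's inequality,
$$
\begin{aligned}
\frac d{dt}R^2&=2\langle u,g\rangle+2\langle u,(P-I)g\rangle+2\langle u,z\rangle\\
&\le-2a+2\lambda R^2+2R(\rho+4A\bar a)\sqrt w\\
&\le-2a+\frac{A\bar a^2}{36}+\rho^2+(2\lambda+577Aw)R^2 .
\end{aligned} \tag{S.9}
$$

To control the memory term, recall the one-sided maximal inequality of Hardy & Littlewood (1930). If $a\ge0$ and $a^*(t)=\sup_{0\le s<t}(t-s)^{-1}\int_s^ta$, then $\int_0^t(a^*)^2\le4\int_0^ta^2$.

A nondecreasing density on $[0,t]$ is a mixture of uniform densities on intervals $[s,t]$, so $\bar a\le a^*$. In the memoryless case $\bar a=a$. Either way, (S.7) and (S.8) give, for $t\in[t_1,t_2]$,
$$\frac A{36}\int_0^t\bar a^2\le\frac A9\int_0^ta^2\le11ASY_*^2+\int_{t_1}^ta .$$

Integrating (S.9), and using $T\rho^2=100STq$, we obtain
$$R(t)^2+\int_{t_1}^ta\le CASY_*^2+\int_{t_1}^t(2\lambda+577Aw)R^2 .$$
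By (S.8), the integral of $2\lambda+577Aw$ over $[t_1,t_2]$ is at most a universal constant. Gronwall's inequality gives
$$R(t)^2+\int_{t_1}^ta\le CASY_*^2\qquad\text{on }[t_1,t_2].$$
For $\Lambda_0$ large enough, the right side is less than $T/A$. Hence $t_2=T$.

**Step 4: the final time.** Steps 2 and 3 show that $\sup R^2+\int_0^Ta\le CASY_*^2$. Since $E$ is nonincreasing, (S.3) gives
$$
a(T)\le2E(T)+2\lambda R(T)^2\le2\lambda\int_0^TE+2\lambda\sup R^2\le\lambda\int_0^Ta+4\lambda\sup R^2 .
$$
The lemma follows, because $CAS\lambda Y_*^2\le\Lambda_0q$ for a suitable $\Lambda_0$ of the form (3). ∎

## S.5 Proof of Theorem 4

We use the original coordinates.

**The design.** Let $X_1$ equal $M=\sqrt{n/n_0}$ on $n_0$ of the last $n/2$ rows, and zero elsewhere. Put $\mu=X_1$.

The other columns vanish on the last $n/2$ rows. On the first $n/2$ rows they are the columns of $\sqrt2(\mathbf 1\mathbf 1^T-2I)$, each repeated $L=\lceil2n/\sqrt{A-1}\,\rceil$ times.

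Every column has $\|X_j\|_n=1$, and the largest entry is $M$. Since $3\le A\le2n$, we have $L\le3n/\sqrt{A-1}$ and $p\le2n^2$.

**The benchmark.** The matrix $\mathbf 1\mathbf 1^T-2I$ has eigenvalue $n/2-2\ge2$ once, and eigenvalue $-2$ otherwise. So all but two of the nonzero eigenvalues of $\hat\Sigma$ equal $8L/n$.

Write $D=dI$ and $t=dt'$. Then $B(t)=1/(1+t')$ and $\mathrm{df}(t)\le2+4Lt'$. Thus
$$Q(t)\le\frac1{t'}+\frac{12t'}{\sqrt{A-1}}+\frac{2+\log2p}n .$$
Taking $t'=A^{1/4}$ proves the first claim.

**The signal is fitted slowly.** Let $r_1$ and $\xi_1$ be $r$ and $\xi$ with their last $n/2$ entries set to zero. Then
$$\|X\beta-\mu\|_n^2=(1-\beta_1)^2+\|\xi_1-r_1\|_n^2. \tag{S.10}$$
Cauchy–Schwarz on the support of $X_1$ gives $\|X_1\circ r\|_n^2\ge M^2g_1^2$. Hence $U_1\ge(A-1)g_1^2/m$, and $|\dot\beta_1|\le\sqrt{m/(A-1)}$. So (S.10) is at least $1/4$ up to time
$$t_0=\tfrac12\sqrt{(A-1)/m}.$$

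**The noise is fitted quickly.** Standard chi-squared tail bounds give $1/2\le\|\xi_1\|_n\le2$ with probability at least $1-2e^{-n/32}$. We work on this event.

Let $c\in\mathbb R^{n/2}$ list the values $g_j$ for the distinct columns other than $X_1$. The eigenvalue calculation gives $\|c\|^2\ge(8/n)\|r_1\|_n^2$. For these columns,
$$\sqrt{U_j}+\nu\le\frac{\sqrt2\|r_1\|_n+1}{\sqrt m}+\|c\|.$$
Therefore
$$
-\frac12\frac d{dt}\|r_1\|_n^2=\sum_{j>1}\frac{g_j^2}{\sqrt{U_j}+\nu}\ge\frac{L\|c\|^2}{(\sqrt2\|r_1\|_n+1)/\sqrt m+\|c\|}.
$$
In particular $\|r_1\|_n\le\|\xi_1\|_n\le2$. The right side increases with $\|c\|$, so we may substitute the lower bound on $\|c\|$. As $m\le n$, the resulting denominator is at most $10/\sqrt m$. It follows that
$$\|r_1(t)\|_n\le\exp\big(-0.8L\sqrt m\,t/n\big)\|\xi_1\|_n .$$
For $t\ge t_0$, the exponential is at most $e^{-0.8}<1/2$. Then (S.10) is at least $\|\xi_1\|_n^2/4\ge1/16$. ∎

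## S.6 Proof of Theorem 6

Use normalized coordinates with $T=t$, and let $\lesssim$ hide factors of the form (3). Put $\Delta=\hat\beta^{\mathrm{af}}-\hat\beta^{\mathrm{gf}}$. By Lemma 2, it suffices to prove that
$$\|X\Delta(T)\|_n\lesssim q+H(T)$$
for every realization of the noise.

Both flows decrease the loss, so $\|X\Delta(T)\|_n\le2\|y\|_n\le2(\sqrt S+\sqrt q)$. This settles the case $q>1/\Lambda_0$. Assume from now on that $q\le1/\Lambda_0$.

Define
$$\varphi(s)=B(s)+q,\qquad \bar\varphi(s)=\frac1s\int_0^s\varphi .$$
Both functions are nonincreasing, and $q\le\varphi\le\bar\varphi\lesssim1$. Since $Z$ is nondecreasing, $q(s)\le2\varphi(s)$ for $s\le T$.

Applying (6) at time $s$ gives $a(s)\lesssim\varphi(s)$. By (S.3) and Lemma 4,
$$\int_s^Tw\le2\big(E(s)-E(T)\big)\le a(s)+4\lambda\sup R^2\lesssim\varphi(s).$$
Because $\pi_s$ is a point mass at $s$ or has a nondecreasing density, $\bar a(s)\lesssim\int\varphi\,d\pi_s\le\bar\varphi(s)$.

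Let $\zeta=(P-I)g$. Lemma 3 now gives $\|\zeta(s)\|^2\lesssim\bar\varphi(s)w(s)$, and so
$$\int_s^T\|\zeta\|^2\lesssim\bar\varphi(s)^2. \tag{S.11}$$

The difference satisfies $\dot\Delta=-\hat\Sigma\Delta+\zeta$, so
$$\hat\Sigma^{1/2}\Delta(T)=\int_0^T\hat\Sigma^{1/2}e^{-(T-s)\hat\Sigma}\zeta(s)\,ds .$$
Split the integral over the intervals $I_k=[2^{-k-1}T,2^{-k}T]$, $k\ge0$. The contribution of $I_k$ has norm at most $2^{-k/2}(\int_{I_k}\|\zeta\|^2)^{1/2}$:

- For $k=0$, apply Cauchy–Schwarz in each eigendirection, using $\int_0^\infty s_ie^{-2s_ix}\,dx\le1/2$.
- For $k\ge1$, use $\|\hat\Sigma^{1/2}e^{-(T-s)\hat\Sigma}\|\le T^{-1/2}$ and Cauchy–Schwarz in time.

By (S.11), the monotonicity of $\bar\varphi$, and Fubini's theorem,
$$
\|X\Delta(T)\|_n\lesssim\sum_{k\ge0}2^{-k/2}\bar\varphi(2^{-k-1}T)\lesssim\int_0^1\frac{\bar\varphi(sT)}{\sqrt s}\,ds\le2\int_0^1\frac{\varphi(sT)}{\sqrt s}\,ds=2H(T)+4q .
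$$
This is the required bound. ∎
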